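# How accurate can a Whittle likelihood be for locally stationary processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittle-type likelihoods transform a time series linearly and treat the resulting coefficients as independent. For Gaussian locally stationary processes of length $T$ with smooth time-varying spectral density, we determine what can be achieved by an arbitrary transform. Asymptotic independence in total variation is possible if and only if the number of discarded coefficients grows faster than $T^{2/3}$. Above this threshold it is achieved by a wrapped periodogram, whose Whittle likelihood also reproduces the exact posterior. Below the threshold, an uncertainty principle gives an explicit lower bound for the prior mean Kullback-Leibler error of every contiguous approximation. A Wilson system attains this bound up to the factor $1/2+\pi/6\approx1.024$. Finally, the dynamic Whittle measure based on moving periodograms is shown to be asymptotically singular to the true law.

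## 1 Introduction

Frequency-domain inference for a stationary time series $X_1,\dots,X_T$ rests on the fact that one linear map, the discrete Fourier transform, nearly diagonalizes every covariance matrix in the model. The likelihood of Whittle (1957) ignores the remaining correlations. For Gaussian series the resulting Whittle measure is contiguous to the true law (Choudhuri et al., 2004), so that results for independent observations can be transferred to time series.

For locally stationary processes (Dahlhaus, 1997), the spectral density $f(u,\lambda)$ depends on rescaled time as well as on frequency, and the Fourier transform has no canonical replacement. Proposals include periodograms on blocks, local cosine bases (Mallat et al., 1998), and the Wilson bases used in gravitational wave astronomy (Cornish, 2020; Vajpeyi et al., 2026). Tang et al. (2023) built a *dynamic Whittle likelihood* from the moving periodograms of Häfner and Kirch (2017), and proved posterior consistency and a contraction rate. They also suggested constructing a likelihood for the series itself from independent normal coefficients. All these proposals presuppose that a fixed transform can decorrelate a locally stationary process.

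Existing work examines this premise for particular families of transforms. Approximate diagonalization is studied by Kozek et al. (1994) and Mallat et al. (1998), while Farrell and Strohmer (2011) trade dimension against accuracy for time-varying channels. Johnson et al. (2026) optimize the tiling of a Wilson basis, Pearson et al. (2026) study its window, and Gustafsson et al. (2024) compare local Whittle posteriors numerically. The likelihood approximation of Dahlhaus (2000) and the white noise equivalence of Butucea et al. (2024) do not produce independent linear coefficients. To our knowledge, the best accuracy attainable over all transforms has not been determined.

We show that it is governed by the number $q$ of dimensions that the transform discards. For stationary series, any $q\to\infty$ permits an approximation that is exact in total variation. For locally stationary series, the necessary and sufficient condition is $q/T^{2/3}\to\infty$. For $q=o(T^{2/3})$, the Kullback-Leibler error of any contiguous approximation, averaged over a prior $\Pi$, is asymptotically at least

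$$H(\Pi)=\frac1{4\pi}\int_0^1\!\!\int_0^1\sqrt{\det J(u,\lambda)}\,\mathrm du\,\mathrm d\lambda,\qquad J=\mathrm{Cov}_\Pi(\nabla\ln f).\tag{1.1}$$

This bound is sharp to within 2.4%.

The lower bounds make no assumption of orthogonality, lattice structure or localization. They start from the commutator argument of Robertson (1929). Related obstructions appear in quantum measurement (Polterovich, 2014) and for almost commuting matrices (see Bansil and Kachkovskiy, 2026). The main work here is to make this argument survive non-orthogonality and the removal of $o(T^{2/3})$ arbitrary directions, without loss in the constant.

Section 2 introduces the class of Whittle approximations and the wrapped Whittle likelihood. Section 3 states the results and Section 4 discusses their scope. The proofs are given in the supplementary material.

## 2 Whittle likelihoods for locally stationary processes

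Let $\mathcal F$ be the set of strictly positive functions on $[0,1]^2$ whose even, 2-periodic extension in $\lambda$ is infinitely differentiable. A subset of $\mathcal F$ is called *bounded* if $f$, $1/f$ and each partial derivative of $f$ are uniformly bounded on it.

**Assumption $\mathcal A.1$.** *The vector $X=(X_1,\dots,X_T)$ has law $\mathrm P_f=N(0,\Sigma_f)$, where $f\in\mathcal F$ and*
$$\Sigma_f(s,t)=2\pi\int_0^1f\Big(\frac{s+t}{2T},\lambda\Big)\cos(\pi\lambda(s-t))\,\mathrm d\lambda .$$

This matrix is positive definite for large $T$ by Proposition A.1. A Gaussian process as in Definition S.1 of Tang et al. (2023), with a smooth non-vanishing transfer function, has covariance $\Sigma_f+O(1/T)$ in operator norm. The difference vanishes in Hilbert-Schmidt norm, so the limit statements below apply to such processes as well.

**Definition 1** (Whittle approximation). A *Whittle approximation* consists, for each $T$, of a real $n\times T$ matrix $W$ of rank $n$ and a family of positive diagonal matrices $D_f$. The matrix $W$ depends neither on $f$ nor on the data. The *Whittle measure* for $Y=WX$ is $\mathrm Q_f=N(0,D_f)$, and $q=T-n$ is the number of *discarded coefficients*.

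The approximation is *asymptotically exact* if, for every $f\in\mathcal F$, the total variation distance between $\mathrm Q_f$ and the law of $Y$ tends to zero. It is *contiguous* if these two laws are mutually contiguous for every $f\in\mathcal F$.

A periodogram ordinate corresponds to two rows of $W$. The definition allows tapering, prewhitening, thinning and debiasing. Linearly dependent rows are excluded because they make the two laws singular.

With $G=W\Sigma_fW^\top$, the smallest Kullback-Leibler error that any choice of variances can give is

$$K_T(f)=\min_{D\text{ diagonal}}\mathrm{KL}\big(N(0,G)\,\|\,N(0,D)\big)=\frac12\Big(\sum_j\ln G_{jj}-\ln\det G\Big).\tag{2.1}$$

This is the joint diagonalization criterion of Flury (1984) and Pham (2001). By Section A.1, suitable variances make the approximation asymptotically exact if and only if $K_T(f)\to0$ for all $f$. They make it contiguous if and only if $K_T(f)=O(1)$ for all $f$.

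The next construction folds a tapered block onto a slightly shorter circle before taking the Fourier transform. Such folding is familiar in signal processing (Crochiere, 1980). For integers $1\leqslant w\leqslant m$, put $N=2m+1$ and

$$\tau(t)=\begin{cases}\sin\frac{\pi t}{2w},&0\leqslant t\leqslant w,\\ 1,&w\leqslant t\leqslant N,\\ \cos\frac{\pi(t-N)}{2w},&N\leqslant t\leqslant N+w,\end{cases}$$

with $\tau=0$ elsewhere. Let $B=\lfloor T/(N+w)\rfloor$, $t_l=(l-1)(N+w)$, $u_l=(t_l+m)/T$ and $\lambda_j=2j/N$.

**Definition 2** (Wrapped Whittle likelihood). For $l=1,\dots,B$ and $j=1,\dots,m$, let
$$Z_{l,j}=\frac1{\sqrt{2\pi N}}\sum_{t=1}^{N+w}\tau(t)X_{t_l+t}\exp(-i\pi\lambda_jt).$$
The *wrapped Whittle likelihood* is
$$L_{WW}(f)=\prod_{l=1}^B\prod_{j=1}^m\frac1{f(u_l,\lambda_j)}\exp\Big(-\frac{|Z_{l,j}|^2}{f(u_l,\lambda_j)}\Big).$$

Under the corresponding Whittle measure, the $Z_{l,j}$ are independent circular complex normal variables with variances $f(u_l,\lambda_j)$. They can be computed in $O(T\ln T)$ operations.

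## 3 Asymptotic accuracy of Whittle approximations

### 3.1 The threshold for exactness

The obstruction to exactness is already present for the five spectral densities
$$\mathcal F_5=\{1,\ \ 1+u,\ \ (1+u)^2,\ \ 2+\cos\pi\lambda,\ \ (2+\cos\pi\lambda)^2\}.$$
They describe white noise, two heteroscedastic white noises and two stationary moving averages.

**Theorem 3.1** (the $T^{2/3}$ threshold). *Let Assumption $\mathcal A.1$ hold and let $0\leqslant q_T<T$. An asymptotically exact Whittle approximation with $q_T$ discarded coefficients exists if and only if*
$$q_T/T^{2/3}\to\infty.$$
*The condition remains necessary if exactness is required only for $f\in\mathcal F_5$.*

*Remark.* The obstruction persists if one asks only for the likelihood up to a factor that is free of $f$. Suppose that, under $f$, the exact log-likelihood ratio of $2f$ against $f$ based on $Y$ equals $Y^\top\Delta Y+c_T+o_{\mathrm P}(1)$ with $\Delta$ diagonal. A quadratic polynomial in Gaussian variables that vanishes in probability has vanishing variance. Hence $4G^{1/2}\Delta G^{1/2}-I\to0$ in Hilbert-Schmidt norm, which implies $K_T(f)\to0$.

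Sufficiency follows from the next result. Let $\Pi(\cdot\mid X)$ be the posterior under the exact likelihood of the whole series, and let $\Pi_{WW}(\cdot\mid X)$ be the posterior under $L_{WW}$.

**Theorem 3.2** (accuracy of the wrapped Whittle likelihood). *Let Assumption $\mathcal A.1$ hold and let $\mathcal B\subset\mathcal F$ be bounded.*

*(a) There is a constant $C$ such that, for large $T$ and all $f\in\mathcal B$,*
$$\mathrm{KL}\big(\text{law of }(Z_{l,j})\,\|\,\mathrm Q_f\big)\leqslant C\Big(\frac T{mw^3}+\frac{m^2}T\Big).$$
*If $q_T<T$ and $\varrho=q_T/T^{2/3}\to\infty$, the choice*
$$m=\lfloor(T/\varrho)^{1/2}\rfloor,\qquad w=\lfloor T^{1/6}\varrho^{1/2}/2\rfloor\tag{3.1}$$
*eventually discards at most $q_T$ coefficients and makes this bound $O(1/\varrho)$.*

*(b) If in addition $q_T\leqslant T^{3/4}$, then with the choice (3.1),*
$$\sup_\Pi\int\mathrm E_f\big\|\Pi_{WW}(\cdot\mid X)-\Pi(\cdot\mid X)\big\|_{TV}\,\Pi(\mathrm df)\to0,$$
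*where the supremum is over all priors on $\mathcal B$.*

By (a), any limiting level, power or coverage probability derived for independent exponential variables is also valid for the wrapped periodogram. By (b), the discarded coefficients are asymptotically irrelevant for Bayesian inference about $f$.

### 3.2 An uncertainty principle below the threshold

For a prior $\Pi$, the average $\int K_T\,\mathrm d\Pi$ has a direct interpretation. By the chain rule, it is the divergence between the exact and Whittle marginal laws of $Y$, plus the expected divergence between the two posteriors given $Y$, when the best variances are used.

**Theorem 3.3** (smallest Kullback-Leibler error). *Let Assumption $\mathcal A.1$ hold, let $\Pi$ be a prior on a bounded subset of $\mathcal F$, and define $H(\Pi)$ by (1.1).*

*(a) Every contiguous Whittle approximation with $q=o(T^{2/3})$ satisfies*
$$\liminf_{T\to\infty}\int K_T(f)\,\Pi(\mathrm df)\geqslant H(\Pi).$$
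*Contiguity is needed only for $f\in\mathcal F_5$.*

*(b) For every $\epsilon>0$ there is a contiguous Whittle approximation with $q=O(T^{3/5})$ and*
$$\limsup_{T\to\infty}\int K_T(f)\,\Pi(\mathrm df)\leqslant\kappa H(\Pi)+\epsilon,\qquad\kappa=\frac12+\frac\pi6=1.0235\ldots$$

*Remark.* The bound vanishes for priors on stationary spectra. It is positive as soon as $J$ is non-singular at one point. In (b), the series is prewhitened by $\exp\int\ln f\,\mathrm d\Pi$ and then expanded in locally adapted Wilson atoms. Where $J$ is non-singular, the optimal mean square duration of these atoms is $\kappa TJ_{22}/(2\pi\sqrt{\det J})$. The prior thus determines both the order and the constant of the window length.

### 3.3 The dynamic Whittle measure

For observations $X_{1-m},\dots,X_{T+m}$, the moving periodogram ordinates are
$$\mathrm{MI}_t=\frac1{2\pi N}\Big|\sum_{r=0}^{2m}X_{r+t-m}\exp(-i\pi r\lambda_j)\Big|^2,\qquad j\in\{1,\dots,m\},\ \ j\equiv t\ (\mathrm{mod}\ m).$$
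They come in sweeps of $m$ consecutive ordinates. The dynamic Whittle likelihood with thinning factor 1, 2 or 3 uses every sweep, every second sweep or every third sweep, respectively. It models the ordinates as independent exponentials.

**Theorem 3.4.** *Let $X$ be Gaussian white noise, $m\to\infty$ and $m^3/T^2\to0$. For each of the three thinning factors, the total variation distance between the true law of the ordinates and their dynamic Whittle law tends to one.*

This includes the choice $m\propto T^{1/3}$ of Tang et al. (2023). It does not conflict with their consistency theorem, whose proof does not approximate the joint law.

## 4 Discussion and outlook

A locally stationary process can be decorrelated by a fixed linear transform, but only at the price of more than order $T^{2/3}$ dimensions. The wrapped periodogram needs no more than this. Below the threshold, adapted Wilson systems are within 2.4% of the best contiguous approximation, so little can be gained by searching for other bases.

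The lower bounds concern the joint law of the coefficients. They do not exclude good posterior inference for $f$ from an inexact likelihood. We have also assumed Gaussianity and smooth spectra. The latter covers positive Bernstein polynomials in $u$ and $(1+\cos\pi\lambda)/2$, but not general Bernstein polynomials in $u$ and $\lambda$, whose even extensions have kinks.

Two quantitative questions remain open. The first is the optimal constant in Theorem 3.3, which lies between 1 and $\kappa$. The second is the optimal error for $T^{2/3}\ll q\ll T$. Our proofs place the smallest value of $\max_{\mathcal F_5}K_T$ between multiples of $(T^{2/3}/q)^3$ and $T^{2/3}/q$.

# Supplementary material

## A Proofs

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert-Schmidt and trace norms. Operators of a given order in these norms are denoted by $O$, $O_2$ and $O_1$, and likewise for $o$. Inner products are linear in the second argument, and $z\wedge z'=z_1z_2'-z_2z_1'$. All asymptotic arguments also apply along subsequences.

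### A.1 Auxiliary deterministic results

We use the angular frequency $\omega=\pi\lambda$. The form $\sqrt{\det J}\,\mathrm du\,\mathrm d\lambda$ is invariant under this change of variables.

Let $\mathcal S$ be the set of smooth complex functions $a(u,\omega)$ with period 4 in $u$ and $2\pi$ in $\omega$. Each $f\in\mathcal F$ is extended to a positive element of $\mathcal S$ that is even in $\omega$, with uniform bounds on bounded sets. The members of $\mathcal F_5$ are extended as functions of one variable. Define an operator on $\ell^2(\mathbb Z)$ by
$$\mathrm{Op}(a)(s,t)=\hat a\Big(\frac{s+t}{2T},s-t\Big),\qquad\hat a(u,h)=\frac1{2\pi}\int_{-\pi}^\pi a(u,\omega)e^{i\omega h}\,\mathrm d\omega.$$
If $P_T$ is the projection on the coordinates $1,\dots,T$, then $\Sigma_f=2\pi P_T\mathrm{Op}(f)P_T$. The following facts are a discrete version of the standard Weyl calculus.

**Proposition A.1.** *Let $a,b\in\mathcal S$ and $\{a,b\}=\nabla a\wedge\nabla b$.*

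*(a) $\|\mathrm{Op}(a)\|\leqslant\sum_h\sup_u|\hat a(u,h)|$ and $\mathrm{Op}(a)^*=\mathrm{Op}(\bar a)$. If $a$ is real and even in $\omega$, then $\mathrm{Op}(a)$ is real and symmetric.*

*(b) $\mathrm{Op}(a)\mathrm{Op}(b)=\mathrm{Op}(ab)+\frac i{2T}\mathrm{Op}(\{a,b\})+O(T^{-2})$.*

*(c) $(I-P_T)\mathrm{Op}(a)P_T=O_1(1)$ and $T^{-1}\mathrm{tr}(P_T\mathrm{Op}(a))\to\frac1{2\pi}\int_0^1\int_{-\pi}^\pi a\,\mathrm d\omega\,\mathrm du$.*

*(d) If $a$ is a Hermitian positive definite matrix with entries in $\mathcal S$, then the block operator $\mathrm{Op}(a)$ satisfies $\mathrm{Op}(a)\geqslant cI$ for some $c>0$ and all large $T$.*

*Proof.* Part (a) follows by summing over the diagonals. For (b), put $v=(s+t)/(2T)$. The $(s,t)$ entry of the product is
$$\sum_{h+k=s-t}\hat a\Big(v+\frac k{2T},h\Big)\,\hat b\Big(v-\frac h{2T},k\Big).$$
Expand around $v$ and note that $k\hat b(v,k)$ is the coefficient of $i\partial_\omega b$. The remainder is bounded as in (a), because the coefficients decay rapidly.

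In (c), the $h$-th diagonal of the first operator has at most $|h|$ non-zero entries, and the normalized trace is a Riemann sum. For (d), write $a-2cI=b^2$ with $b$ smooth and Hermitian. Then $\mathrm{Op}(a)-2cI=\mathrm{Op}(b)^2+O(1/T)$. □

We also recall the standard comparison of Gaussian laws. Let $x_k$ be the eigenvalues of $GD^{-1}-I$, and put $\phi(x)=x-\ln(1+x)$. The divergence and the Hellinger affinity of $N(0,G)$ and $N(0,D)$ are

$$\frac12\sum_k\phi(x_k)\qquad\text{and}\qquad\prod_k\Big(\frac{2\sqrt{1+x_k}}{2+x_k}\Big)^{1/2}.\tag{A.1}$$

Both $\phi$ and the negative logarithm of each factor are comparable to $x^2$ on compact subsets of $(-1,\infty)$, and both diverge at its ends. This has three consequences.

- The total variation distance tends to zero if and only if the divergence does.
- Mutual contiguity is equivalent to a bounded divergence. Indeed, contiguity keeps the affinity away from zero, and a bounded divergence gives a log-likelihood ratio with bounded mean and variance under both laws.
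- If the eigenvalues of $G$ and $D$ stay in a compact subset of $(0,\infty)$, the divergence and the negative log-affinity are comparable to $\|G-D\|_2^2$.

### A.2 Uncertainty inequality and related results

This section proves Theorem A.1, which contains both lower bounds. Throughout, we assume

$$q=o(T),\qquad\delta_T:=\max_{f\in\mathcal F_5}K_T(f)=O(1),\qquad\delta_T\,q^3=o(T^2).\tag{A.2}$$

Rescaling the rows of $W$ does not change $K_T$, so we give them unit length and regard them as elements of $\ell^2(\mathbb Z)$. Write
$$W\,\mathrm{Op}(f)\,W^\top=D_f^{1/2}(I+F_f)D_f^{1/2},$$
where $D_f$ is now the diagonal of the left-hand side. Its entries are bounded away from zero and infinity.

By (A.1), $2K_T(f)$ is the sum of $\phi$ over the eigenvalues of $F_f$. If $K_T(f)=O(1)$, these eigenvalues stay in a compact subset of $(-1,\infty)$, and $\|F_f\|_2^2=O(K_T(f))$.

Let $F_0=WW^\top-I$ be the matrix belonging to $f\equiv1$. Then $V=W^\top(I+F_0)^{-1/2}$ is an isometry. Put $P=VV^\top$ and $M_f=V^\top\mathrm{Op}(f)V$. We have $(I+F_0)^{-1/2}=I-F_0/2+O_1(\|F_0\|_2^2)$, and a product of two $O_2(1)$ matrices is $O_1(1)$. Hence, whenever $K_T(f)=O(1)$,

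$$M_f-D_f=O_2\big(\sqrt{\delta_T+K_T(f)}\big),\tag{A.3}$$
$$M_f-D_f=D_f^{1/2}F_fD_f^{1/2}-\tfrac12(F_0D_f+D_fF_0)+O_1(1).\tag{A.4}$$

The first proposition is the source of the exponent $2/3$. If a spectrum and its square are both nearly diagonalized, the retained subspace is nearly invariant.

**Proposition A.2.** *There is a set $S\subset\{1,\dots,n\}$ with $|S|=T-o(T)$ and the following property. If $I_S$ is the coordinate projection on $S$ and $P_S=VI_SV^\top$, then*
$$[P_S,\mathrm{Op}(f)]=o_1(\sqrt T)\qquad\text{for every }f\in\mathcal F.$$

*Proof.* Let $a$ be $1+u$ or $2+\cos\omega$, and put $A=\mathrm{Op}(a)$ and $R=(I-P)AV$. In both cases $A^2=\mathrm{Op}(a^2)$. By (A.3),
$$R^\top R=M_{a^2}-M_a^2=\Delta+E,\qquad\Delta\text{ diagonal},\quad\|E\|_2^2=O(\delta_T).$$
The columns of $AV$ are supported in $\{0,\dots,T+1\}$, so $R$ has rank at most $r=q+2$. Thus $\Delta$ is within $\|E\|_2$ of a matrix of rank at most $r$. By the Eckart-Young theorem, the squares of all but the $r$ largest $|\Delta_{jj}|$ sum to at most $\|E\|_2^2$. Remove these $r$ indices for both choices of $a$, and call the remaining set $S$.

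Then $\|I_SR^\top RI_S\|_2\leqslant2\|E\|_2$. The fourth powers of the at most $r$ non-zero singular values of $RI_S$ therefore sum to $O(\delta_T)$. Hölder's inequality and (A.2) give
$$\|RI_S\|_1=O\big(r^{3/4}\delta_T^{1/4}\big)=o(\sqrt T).$$
Moreover, $(P-P_S)AVI_S=V(I-I_S)(M_a-D_a)I_S$ is $O_2(1)$ and has rank at most $2r$, so it is $O_1(\sqrt r)$. Together these bounds give $(I-P_S)AP_S=o_1(\sqrt T)$. This proves the assertion for the two choices of $a$.

A general $f$ has an expansion $\sum_{k\in\mathbb Z,h\geqslant0}c_{kh}e^{i\pi ku/2}\cos h\omega$ with rapidly decaying coefficients. With $E_k=\mathrm{Op}(e^{i\pi ku/2})$ and $C_h=\mathrm{Op}(\cos h\omega)$, we have
$$\mathrm{Op}(e^{i\pi ku/2}\cos h\omega)=E_kC_h+O(|k|h/T).$$
The commutator of the remainder with $P_S$ is $O_1(|k|h)$, because $P_S$ has rank at most $T$.

On $\{1,\dots,T\}$, the diagonal matrix $E_k$ is the exponential of $\frac{i\pi k}2(\mathrm{Op}(1+u)-I)$. Duhamel's formula gives
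$$\|[P_S,E_k]\|_1\leqslant\tfrac{\pi|k|}2\,\|[P_S,\mathrm{Op}(1+u)]\|_1.$$
Next, let $U_j$ be the Chebyshev polynomials of the second kind. The recursion $C_{h+1}=2C_1C_h-C_{h-1}$ yields
$$[P_S,C_h]=U_{h-1}(C_1)[P_S,C_1]+2\sum_{j=1}^{h-1}U_{h-1-j}(C_1)[P_S,C_1]C_j.$$
Since $\|U_j(C_1)\|\leqslant j+1$, we obtain $\|[P_S,C_h]\|_1\leqslant h^2\|[P_S,C_1]\|_1$. Summing over $k$ and $h$ completes the proof. □

An error of order $o_1(\sqrt T)$ can still be large in Hilbert-Schmidt norm. The next proposition removes it by filtering the columns of $V$. The same filter removes the effect of non-orthogonality.

**Proposition A.3.** *Let $f_1,\dots,f_\nu\in\mathcal F$ satisfy $K_T(f_\alpha)=O(1)$, and let $\eta>0$. Write $A_\alpha=\mathrm{Op}(f_\alpha)$ and $D_\alpha=D_{f_\alpha}$. There is an operator $\tilde V:\mathbb C^n\to\ell^2(\mathbb Z)$ with $\|\tilde V\|\leqslant1$ and $\tilde V-VI_S=o_2(\sqrt T)$, such that the operators $Y_\alpha=A_\alpha\tilde VD_\alpha^{-1}-\tilde V$ and their average $\bar Y$ satisfy*
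$$\|Y_\alpha\|_2=O(1),\qquad\sum_\alpha\|Y_\alpha-\bar Y\|_2^2\leqslant4(1+\eta)\sum_\alpha K_T(f_\alpha)+o(1).$$

*Proof.* Write $F_\alpha=F_{f_\alpha}$ and $M_\alpha=M_{f_\alpha}$. Obtain $F'_\alpha$ from $F_\alpha$ by replacing the eigenvalues above $\eta$ by zero. Since $\phi(x)\geqslant x^2/(2+2\eta)$ for $-1<x\leqslant\eta$,

$$\|F_\alpha'\|_2^2\leqslant4(1+\eta)K_T(f_\alpha),\qquad\|F_\alpha-F_\alpha'\|_1\leqslant\|F_\alpha\|_2^2/\eta=O(1).\tag{A.5}$$

*Step 1: a decomposition.* Let $d_j$ be the diagonal entries of $D_\alpha$. Evaluating (A.4) entrywise gives
$$(M_\alpha-D_\alpha)D_\alpha^{-1}=F_\alpha'-F_0+[D_\alpha,Z_\alpha]+O_1(1),$$
where
$$Z_\alpha(k,j)=\frac{F_\alpha(k,j)}{d_j+\sqrt{d_jd_k}}-\frac{F_0(k,j)}{2d_j},\qquad\|Z_\alpha\|_2=O(1).$$

For operators $Y:\mathbb C^n\to\ell^2(\mathbb Z)$, define $\mathcal D_\alpha Y=A_\alpha Y-YD_\alpha$. Then
$$\mathcal D_\alpha V=V(M_\alpha-D_\alpha)+(I-P)A_\alpha V.$$
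The last term is $O_2(\sqrt{q+1})$, by Proposition A.1(c) and because $P_T-P$ has rank $q$. After multiplication by $I_S$ on the right, it is $o_1(\sqrt T)$ by Proposition A.2. Furthermore,
$$\mathcal D_\alpha(VZ_\alpha)-V[D_\alpha,Z_\alpha]=(\mathcal D_\alpha V)Z_\alpha=O_1(\sqrt{q+1}).$$
Consequently,

$$(\mathcal D_\alpha V)I_S=O_2(1)+o_1(\sqrt T),\tag{A.6}$$
$$(\mathcal D_\alpha V)D_\alpha^{-1}I_S=V(F_\alpha'-F_0)I_S+\mathcal D_\alpha(VZ_\alpha I_S)+o_1(\sqrt T).\tag{A.7}$$

Choose $s\to\infty$ with $s=o(\sqrt T)$ such that the finitely many $o_1(\sqrt T)$ remainders in (A.6) and (A.7) are $o_1(s)$.

*Step 2: the filter.* Define
$$\Phi_\alpha Y=(\mathrm{Id}+is\mathcal D_\alpha)^{-1}Y=\int_0^\infty e^{-r}\,e^{-irsA_\alpha}\,Y\,e^{irsD_\alpha}\,\mathrm dr,\qquad\Phi=\Phi_1\cdots\Phi_\nu.$$
These maps are contractions in all three norms and commute with right multiplication by diagonal matrices. They satisfy
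$$is\,\mathcal D_\alpha\Phi_\alpha=is\,\Phi_\alpha\mathcal D_\alpha=\mathrm{Id}-\Phi_\alpha.$$
Since $[A_\alpha,A_\beta]=O(1/T)$, Duhamel's formula shows that $[\mathcal D_\alpha,\Phi_\beta]$ has norm $O(s/T)$. As maps in any of the three norms, we thus have

$$[\mathcal D_\alpha,\Phi]=O(s/T),\qquad\mathcal D_\alpha\Phi=O(1/s),\qquad\Phi\mathcal D_\alpha=O(1/s).\tag{A.8}$$

If $Y=E+R$, then $\|Y\|_2^2\leqslant\|Y\|_2\|E\|_2+\|Y\|\,\|R\|_1$. Hence

$$Y=O(1/s)\ \text{ and }\ Y=E+o_1(s)\quad\Longrightarrow\quad\|Y\|_2\leqslant\|E\|_2+o(1).\tag{A.9}$$

*Step 3: conclusion.* Put $\tilde V=\Phi(VI_S)$, so that $Y_\alpha=(\mathcal D_\alpha\tilde V)D_\alpha^{-1}$. By (A.7), (A.8) and $\|V\|_2\leqslant\sqrt T$, we have $Y_\alpha=O(1/s)$ and
$$Y_\alpha=\Phi\big(V(F_\alpha'-F_0)I_S\big)+O_2\big(1/s+s/\sqrt T\big)+o_1(s).$$
Now (A.9) gives $\|Y_\alpha\|_2=O(1)$. The term $F_0$ cancels from $Y_\alpha-\bar Y$, so (A.9) also gives
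$$\|Y_\alpha-\bar Y\|_2\leqslant\|F_\alpha'-\bar F'\|_2+o(1),$$
where $\bar F'$ is the average of the $F'_\alpha$. Centering does not increase a sum of squares, so (A.5) yields the asserted inequality.

Finally, telescoping, (A.6) and (A.9) give
$$\|\tilde V-VI_S\|_2\leqslant s\sum_\alpha\|\Phi_\alpha\mathcal D_\alpha(VI_S)\|_2=O(s)=o(\sqrt T).\qquad□$$

**Theorem A.1.** *Under (A.2), every prior $\Pi$ on a bounded subset of $\mathcal F$ satisfies $\liminf_T\int K_T\,\mathrm d\Pi\geqslant H(\Pi)$.*

*Proof.* First let $\Pi$ put mass $1/\nu$ on each of $f_1,\dots,f_\nu$, with repetitions allowed. Passing to a subsequence that realizes the lower limit, we may assume $K_T(f_\alpha)=O(1)$.

Let $\xi_\alpha$ be $\nabla\ln f_\alpha$ minus its average over $\alpha$, so that $J=\nu^{-1}\sum_\alpha\xi_\alpha\xi_\alpha^\top$. Fix $\eta>0$ and define the smooth functions
$$c_{\alpha\beta}=\frac{\xi_\alpha\wedge\xi_\beta}{\nu\sqrt{\det J+\eta}},\qquad h=\frac{\det J}{\sqrt{\det J+\eta}}.$$
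The matrix $c$ is real and antisymmetric with zero row sums. It has rank at most two, and $\sum_{\alpha,\beta}(\xi_\alpha\wedge\xi_\beta)^2=2\nu^2\det J$. Therefore

$$\|c\|^2=\frac{\det J}{\det J+\eta}<1,\qquad\sum_{\alpha,\beta}c_{\alpha\beta}\{\ln f_\alpha,\ln f_\beta\}=2\nu h.\tag{A.10}$$

Put $C_{\alpha\beta}=\mathrm{Op}(c_{\alpha\beta})$. Let $v$ be the $j$-th column of $\tilde V$ and $B_\alpha=A_\alpha/D_\alpha(j,j)-I$. Then $y_\alpha=B_\alpha v$ is the $j$-th column of $Y_\alpha$. Apply Proposition A.1(d) to the symbol $I+ic$ and the vector $(y_\alpha-\bar y)_\alpha$. Because the row and column sums of $c$ vanish, for large $T$,

$$\sum_\alpha\|y_\alpha-\bar y\|^2\geqslant-i\sum_{\alpha,\beta}\langle y_\alpha,C_{\alpha\beta}y_\beta\rangle.\tag{A.11}$$

By antisymmetry,
$$\sum_{\alpha,\beta}\langle y_\alpha,C_{\alpha\beta}y_\beta\rangle=\frac12\sum_{\alpha,\beta}\langle v,C_{\alpha\beta}[B_\alpha,B_\beta]v\rangle+\sum_{\alpha,\beta}\langle v,[B_\alpha,C_{\alpha\beta}]y_\beta\rangle.$$
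Proposition A.1(b) gives, uniformly in $j$, that $[B_\alpha,C_{\alpha\beta}]=O(1/T)$ and
$$[B_\alpha,B_\beta]=\frac iT\,\mathrm{Op}(\{\ln f_\alpha,\ln f_\beta\})(I+B_\alpha)(I+B_\beta)+O(T^{-2}).$$
Also $(I+B_\alpha)(I+B_\beta)v=v+y_\alpha+(I+B_\alpha)y_\beta$. By (A.10), the right-hand side of (A.11) is therefore
$$\frac\nu T\langle v,\mathrm{Op}(h)v\rangle+O\Big(T^{-2}+T^{-1}\sum_\alpha\|y_\alpha\|\Big).$$

Sum over $j$. Since $\|Y_\alpha\|_2=O(1)$, the errors add up to $O(T^{-1/2})$. By Propositions A.2 and A.3,
$$\mathrm{tr}(\tilde V^*\mathrm{Op}(h)\tilde V)=\mathrm{tr}(P_S\mathrm{Op}(h))+o(T)=\mathrm{tr}(P_T\mathrm{Op}(h))+o(T).$$
As $h$ is even in $\omega$, Propositions A.1(c) and A.3 yield
$$4(1+\eta)\liminf_T\frac1\nu\sum_\alpha K_T(f_\alpha)\geqslant\frac1\pi\int_0^1\!\!\int_0^\pi h\,\mathrm d\omega\,\mathrm du.$$
Letting $\eta\downarrow0$ proves the assertion for this $\Pi$.

For a general prior, let $\Pi_\nu$ be the empirical measure of $\nu$ independent draws from $\Pi$. Fatou's lemma gives
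$$\liminf_T\int K_T\,\mathrm d\Pi=\liminf_T\mathrm E\int K_T\,\mathrm d\Pi_\nu\geqslant\mathrm EH(\Pi_\nu).$$
The right-hand side tends to $H(\Pi)$ by the law of large numbers and bounded convergence. □

### A.3 Proof of the accuracy of the wrapped likelihood as given in Theorem 3.2

*Proof of (a).* Define $V_l:\mathbb R^{\mathbb Z/N\mathbb Z}\to\ell^2(\mathbb Z)$ by $(V_ly)(t_l+t)=\tau(t)\,y(t\bmod N)$. We have $\sum_{t\equiv r}\tau(t)^2=1$ for every residue $r$, and the blocks are disjoint. Hence $V=(V_1,\dots,V_B)$ is an isometry. The $Z_{l,j}$ are Fourier coefficients of the vectors $V_l^\top X$.

Let $U$ be the shift on $\mathbb Z$ and $U_N$ the cyclic shift. The circulant matrix $C_l=\sum_h\hat f(u_l,h)U_N^h$ has eigenvalues $f(u_l,\lambda_j)$. If $V^\top X$ had covariance $2\pi\bigoplus_lC_l$, the $Z_{l,j}$ would have law $\mathrm Q_f$. By (A.1) and the data processing inequality, it suffices to prove

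$$\Big\|V^\top\mathrm{Op}(f)V-\bigoplus_lC_l\Big\|_2^2=O\Big(\frac{m^2}T+\frac B{w^3}\Big).\tag{A.12}$$

In the columns of $\mathrm{Op}(f)$ that belong to block $l$, replace the time argument by $u_l$. This changes an entry at lag $h$ by at most $T^{-1}(2N+|h|)\sup_u|\partial_u\hat f(u,h)|$. The resulting change in $V^\top\mathrm{Op}(f)V$ is $O(m/T)$ in operator norm, and hence $O_2(m/\sqrt T)$.

The remaining error has Hilbert-Schmidt norm at most $\sum_h\sup_u|\hat f(u,h)|\,\|\Xi_h\|_2$, where
$$\Xi_h=V^\top U^hV-\bigoplus_lU_N^h.$$
In a diagonal block of $\Xi_h$, column $r$ has at most one non-zero entry, namely
$$\sum_{t\equiv r}\tau(t)\tau(t+h)-1=-\frac12\sum_{t\equiv r}\big(\tau(t+h)-\tau(t)\big)^2.$$
This is $O(\min\{1,h^2/w^2\})$, and it vanishes for all but $O(w+|h|)$ residues.

The off-diagonal blocks arise from $O(|h|)$ products $\tau(t)\tau(t')$ per block column, at most two in each column. In each product, $t$ and $t'$ lie within $|h|$ of an end of their blocks, so it is also $O(\min\{1,h^2/w^2\})$. Thus
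$$\|\Xi_h\|_2^2=O\big(B(w+|h|)\min\{1,h^4/w^4\}\big)=O(Bh^4/w^3).$$
Since $\sum_hh^2\sup_u|\hat f(u,h)|$ is bounded on $\mathcal B$, (A.12) follows.

The number of discarded coefficients is $T-2mB\leqslant(w+1)B+N+w$. Under (3.1) this is at most $(1/4+o(1))q_T$, and both terms in (A.12) are $O(1/\varrho)$. □

For stationary $f$ the term $m^2/T$ is absent. A single block with $q\leqslant w+2$ then gives the error $O(w^{-3})$. This proves the claim about stationary series in Section 1.

*Proof of (b).* Let $Y=WX$ collect the real and imaginary parts of the $Z_{l,j}$, scaled so that $W$ has orthonormal rows. Complete $W$ to an orthogonal matrix and call the remaining $q\leqslant T^{3/4}$ coordinates $Y'$. We construct a Markov kernel, not depending on $f$, that recovers the law of $(Y,Y')$ from $Y$.

By the entropy bounds of Kolmogorov and Tikhomirov (1961), $\mathcal B$ contains a $T^{-1}$-net $\mathcal N$ in the $C^2$-norm with $\ln|\mathcal N|=o(T^{0.02})$. We have $\|\Sigma_f-\Sigma_g\|=O(\|f-g\|_{C^2})$. Replacing $f$ by a nearest net point therefore changes $\mathrm P_f$ by $o(1)$ in total variation, and we may assume $f\in\mathcal N$. All following bounds are uniform in $f$.

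Let $f^\circ$ maximize the exact density of $Y$ over $\mathcal N$. The probability that $f^\circ=g$ is at most the Hellinger affinity of the two laws of $Y$, which is at most $\exp(-c\|W(\Sigma_f-\Sigma_g)W^\top\|_2^2)$. A union bound shows that, with probability tending to one,
$$\|W(\Sigma_f-\Sigma_{f^\circ})W^\top\|_2^2\leqslant T^{0.02}.$$
By (A.12), the mean square of $f-f^\circ$ over the grid $(u_l,\lambda_j)$ is then $O(T^{-0.98})$. The grid has mesh $O(T^{-11/24})$, so $\|f-f^\circ\|_{L^2}=O(T^{-11/24})$. As derivatives of all orders are bounded on $\mathcal B$, the Gagliardo-Nirenberg inequality gives $\|f-f^\circ\|_{C^2}\leqslant T^{-2/5}$ for large $T$.

Under $g$, the conditional law of $Y'$ given $Y$ has the form $N(H_gY,\Omega_g)$. If $\|f-g\|_{C^2}\leqslant T^{-2/5}$, the matrices $H_f-H_g$ and $\Omega_f-\Omega_g$ are $O(T^{-2/5})$ and have $q$ rows. The divergence between the two conditional laws is thus
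$$O\big(qT^{-4/5}+\|(H_f-H_g)Y\|^2\big).$$
By Gaussian concentration and a union bound, with probability tending to one this is $O(T^{-4/5}(q+T^{0.02}))=o(1)$, simultaneously for all such $g\in\mathcal N$. In particular, this holds for $g=f^\circ$.

Let $M(y,\cdot)=N(H_{f^\circ(y)}y,\Omega_{f^\circ(y)})$. By Pinsker's inequality and part (a), the joint laws
$$\Pi(\mathrm df)\,\mathrm P_f(\mathrm dy,\mathrm dy')\qquad\text{and}\qquad\Pi(\mathrm df)\,\mathrm Q_f(\mathrm dy)\,M(y,\mathrm dy')$$
are at total variation distance $o(1)$, uniformly in $\Pi$. Their conditional laws of $f$ given the data are the exact and the wrapped Whittle posterior. The expected distance between the conditional laws is at most twice the distance between the joint laws. □

### A.4 Proof of the threshold as given in Theorem 3.1

Sufficiency follows from Theorem 3.2(a), after deleting further rows if necessary.

For necessity, let $\Pi_5$ be uniform on $\mathcal F_5$. Put $a=\partial_u\ln(1+u)$ and $b=\partial_\lambda\ln(2+\cos\pi\lambda)$. The five gradients are $0$, $(a,0)$, $(2a,0)$, $(0,b)$ and $(0,2b)$. Hence $\det J=7a^2b^2/25$ and
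$$H(\Pi_5)=\frac{\sqrt7\,\ln2\,\ln3}{20\pi}>0.$$
Suppose that the approximation is exact on $\mathcal F_5$ and that $q=O(T^{2/3})$ along a subsequence. Then $\delta_T\to0$, so (A.2) holds along that subsequence. Theorem A.1 gives $\liminf\delta_T\geqslant H(\Pi_5)$, a contradiction. □

The same argument gives $\liminf\delta_Tq^3/T^2>0$ whenever $T^{2/3}\leqslant q=o(T)$. This is the lower rate quoted in Section 4.

### A.5 Proof of the error bounds as given in Theorem 3.3

Part (a) is a special case of Theorem A.1.

For (b) we use the orthogonalized Gaussian window of Daubechies et al. (1991), in the real-orthogonal form of Le Floch et al. (1995). Its uncertainty product is known numerically, and Pearson et al. (2026) report the factor 1.0236. We derive the required properties directly. For $z\in\mathbb R^2$, let
$$\rho(z)h(x)=e^{iz_2(x-z_1/2)}h(x-z_1),\qquad\text{so that}\qquad\rho(z)\rho(z')=e^{-iz\wedge z'/2}\rho(z+z').$$

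**Proposition A.4.** *Let $\Gamma$ be a positive definite $2\times2$ matrix with determinant one. There are a Schwartz function $g$, a lattice $(z_k)_{k\in\mathbb Z^2}$ with cell area $\pi$, and constants $|c_k|=1$, such that*
$$\mathrm{Re}\langle c_l\rho(z_l)g,c_k\rho(z_k)g\rangle=\delta_{kl},\qquad\|(\xi_1x-i\xi_2\partial_x)g\|_{L^2}^2=\frac\kappa2\,\xi^\top\Gamma\xi\quad(\xi\in\mathbb R^2).$$

*Proof.* First let $\Gamma=I$. Put $\gamma(x)=\pi^{-1/4}e^{-x^2/2}$ and $\gamma_k=\rho(2\sqrt\pi k)\gamma$. Then
$$\langle\gamma_k,\gamma_l\rangle=e^{-\pi|k-l|^2},\qquad\rho(2\sqrt\pi l)\gamma_k=\gamma_{k+l},\qquad(x+\partial_x)\gamma_k=2\sqrt\pi(k_1+ik_2)\gamma_k.$$
Let $\theta(y)=\sum_{j\in\mathbb Z}e^{-\pi j^2+ijy}>0$. The map $e^{ik\cdot y}\mapsto\gamma_k$ extends to an isometry on the $L^2$-space of $[0,2\pi]^2$ with density $\theta(y_1)\theta(y_2)/(4\pi^2)$.

Let $g$ be the image of $(\theta(y_1)\theta(y_2))^{-1/2}$. It is a Schwartz function with $\langle g,\rho(2\sqrt\pi k)g\rangle=\delta_{k0}$. By the symmetries of its coefficients, $g$ is real, even and invariant under the Fourier transform. The isometry also gives
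$$\|xg\|^2+\|g'\|^2=1+\|(x+\partial_x)g\|^2=1+\int_0^{2\pi}(\theta'/\theta)^2\,\mathrm dy.$$
Jacobi's triple product yields $(\theta'/\theta)(y)=\sum_{j\geqslant1}(-1)^j\sin(jy)/\sinh(\pi j)$. By the classical identity $\sum_{j\geqslant1}\sinh^{-2}(\pi j)=\frac16-\frac1{2\pi}$, the last display equals $\kappa$. Since $g$ is real and $\|xg\|=\|g'\|$, the second assertion follows.

Take $z_k=\sqrt\pi k$ and $c_k=i^{e(k)}$, where $e(k)=k_1+k_2+k_1k_2$. Then
$$\langle c_l\rho(z_l)g,c_k\rho(z_k)g\rangle=i^{\,e(k)-e(l)+l\wedge k}\,\langle g,\rho(z_{k-l})g\rangle.$$
The last inner product is real because $g$ is even, and it equals $\delta_{kl}$ if $k-l\in2\mathbb Z^2$. Otherwise the exponent of $i$, which is congruent to $e(k-l)$ modulo 2, is odd. This proves the first assertion.

In general, write $\Gamma=AA^\top$ with $A=\begin{pmatrix}\sigma&0\\ b\sigma&1/\sigma\end{pmatrix}$. The unitary map $\mu h(x)=\sigma^{-1/2}e^{ibx^2/2}h(x/\sigma)$ satisfies $\mu\rho(z)\mu^{-1}=\rho(Az)$ and $\mu^{-1}(x,-i\partial_x)^\top\mu=A(x,-i\partial_x)^\top$. Hence $\mu g$ and the lattice $(Az_k)$ have the required properties. □

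*Proof of Theorem 3.3(b).* For a Schwartz function $h$ and $\zeta=(u,\omega)$, define the packet
$$h_\zeta(t)=T^{-1/4}\big(\rho(\sqrt T\zeta)h\big)(t/\sqrt T),\qquad t\in\mathbb Z.$$
We use two facts about packets. First, $\mathrm{Op}(a)h_\zeta$ is the packet at $\zeta$ with profile
$$\sum_r\hat a\Big(u+\frac x{\sqrt T}-\frac r{2T},r\Big)e^{-i\omega r}h\Big(x-\frac r{\sqrt T}\Big).$$
By Taylor expansion in $T^{-1/2}$, this profile equals

$$a(\zeta)h+T^{-1/2}\big(\partial_ua(\zeta)\,x-i\,\partial_\omega a(\zeta)\,\partial_x\big)h+T^{-1}R,\tag{A.13}$$

where $R$ stays in a bounded subset of Schwartz space.

Second, by Poisson summation, $\langle\tilde h_{\zeta'},h_\zeta\rangle$ is the sum over $p\in\mathbb Z$ of the $L^2$ inner products
$$\big\langle\rho(\sqrt T\zeta')\tilde h,\ \rho\big(\sqrt T(\zeta+(0,2\pi p))\big)h\big\rangle,$$
up to unimodular factors for $p\neq0$. These decay faster than any power of $\sqrt T|\zeta-\zeta'+(0,2\pi p)|$, uniformly over bounded sets of profiles. Below, *negligible* means smaller than every power of $1/T$.

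*Construction.* The matrix $J$ is continuous, and $\inf_{\det\Gamma=1}\mathrm{tr}(\Gamma J)=2\sqrt{\det J}$. We can therefore partition $[0,1]\times[0,\pi]$ into finitely many rectangles and choose $\Gamma(\zeta)$ constant on each, such that

$$\int\mathrm{tr}(\Gamma J)\,\mathrm d\zeta\leqslant2\int\sqrt{\det J}\,\mathrm d\zeta+\epsilon.\tag{A.14}$$

On each rectangle take the system of Proposition A.4. Retain those $k$ for which $\zeta_k=z_k/\sqrt T$ lies in the rectangle at distance at least $T^{-2/5}$ from its boundary. Put $\psi_k=\sqrt2\,\mathrm{Re}(c_kg_{\zeta_k})$. The centers have density $T/\pi$, so there are $n=T-O(T^{3/5})$ vectors in total. Let $\Psi$ be the matrix with these columns.

Complex conjugation moves a packet from $(u,\omega)$ to $(u,-\omega)$. By the second fact, the terms involving different rectangles, opposite frequencies or $p\neq0$ are negligible. Hence $\Psi^\top\Psi-I$ is negligible.

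Let $f_*=\exp\int\ln f\,\Pi(\mathrm df)$ and $W=\Psi^\top\mathrm{Op}(f_*^{-1/2})P_T$. By (A.13), the truncation $P_T$ has a negligible effect.

*Error of the approximation.* Fix $f\in\mathcal F$ and put $a=f/f_*$, $G=W\mathrm{Op}(f)W^\top$ and $D=\mathrm{diag}(a(\zeta_k))$. By Proposition A.1(b),
$$GD^{-1}-I=\Psi^\top\big(\mathrm{Op}(a)\Psi D^{-1}-\Psi\big)+O(1/T).$$
The entries of the first term on the right are $O(T^{-1/2})$ by (A.13). They are negligible unless $|\zeta_k-\zeta_l|\leqslant T^{-2/5}$, which leaves $O(T^{1/5})$ entries in each row and column. Thus $\|GD^{-1}-I\|\to0$, and in particular $W$ has rank $n$.

Moreover, (A.13) and Proposition A.4 give
$$\Big\|\frac{\mathrm{Op}(a)\psi_k}{a(\zeta_k)}-\psi_k\Big\|^2=\frac\kappa{2T}\big(\nabla\ln a^\top\,\Gamma\,\nabla\ln a\big)(\zeta_k)+O(T^{-3/2}).$$
The eigenvalues of $GD^{-1}-I$ are real, and their squares sum to at most $\|GD^{-1}-I\|_2^2$. Hence (A.1) and a Riemann sum yield
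$$K_T(f)\leqslant\frac{1+o(1)}4\,\|GD^{-1}-I\|_2^2\leqslant\frac\kappa{8\pi}\int\nabla\ln a^\top\,\Gamma\,\nabla\ln a\,\mathrm d\zeta+o(1),$$
uniformly on bounded subsets of $\mathcal F$. The approximation is therefore contiguous. The prior mean of the last integrand is $\mathrm{tr}(\Gamma J)$, so (A.14) completes the proof. □

### A.6 Proof of the singularity as given in Theorem 3.4

By scaling we may take $f\equiv1$. All three likelihoods use the sweeps $t=6(l-1)m+j$, $j=1,\dots,m$, for $l\leqslant\lfloor T/(6m)\rfloor$. These sweeps are independent. Each is distributed as $(|Z_j|^2)_{j\leqslant m}$, where
$$Z_j=N^{-1/2}\sum_{s=j}^{j+N-1}\varepsilon_se^{-2\pi isj/N}$$
and the $\varepsilon_s$ are independent standard normal variables.

We use the identity $-2sj=(s-j)^2-s^2-j^2$, as in Bluestein (1970). Up to diagonal unitary factors, it shows that $\varepsilon\mapsto Z$ is a section of the Toeplitz operator with symbol $N^{-1/2}\sum_{r=0}^{N-1}e^{i\pi r^2/N+ir\omega}$. This symbol is bounded uniformly in $N$ and $\omega$ by van der Corput's second derivative test. The covariance matrix of the real and imaginary parts of $Z$ therefore has bounded norm.

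Call two ordinates in the same sweep *neighbors* if their distance $h$ satisfies $N/4\leqslant h^2\leqslant N/2$. For such a pair, Isserlis' formula gives
$$\mathrm{cov}(|Z_j|^2,|Z_{j+h}|^2)\geqslant|\mathrm EZ_j\bar Z_{j+h}|^2=\frac{\sin^2(\pi h^2/N)}{N^2\sin^2(\pi h/N)}\geqslant\frac1{\pi^2N}.$$
Let $\Lambda$ be the sum of $(\mathrm{MI}_t-1)(\mathrm{MI}_{t'}-1)$ over all $M\asymp T\sqrt m$ pairs of neighbors in the selected sweeps. Under the dynamic Whittle law, $\Lambda$ has mean zero and variance $M$. Under the true law, its mean is at least $M/(\pi^2N)$.

To bound the true variance, let $R_t$ be the sum of $\mathrm{MI}_{t'}-1$ over the $n_t$ neighbors of $t$. The Gaussian Poincaré inequality gives $\mathrm ER_t^2=O(n_t)$. Since $R_t$ is a quadratic polynomial in Gaussian variables, hypercontractivity gives $\mathrm ER_t^4=O(n_t^2)$. A second application of the Poincaré inequality, followed by the Cauchy-Schwarz inequality, yields
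$$\mathrm{Var}\,\Lambda=O(1)\sum_t\mathrm E\big(\mathrm{MI}_tR_t^2\big)=O(1)\sum_tn_t=O(M).$$
The two means are thus separated by at least a constant times $\sqrt M/N\asymp(T/m^{3/2})^{1/2}$ standard deviations. This tends to infinity, and Chebyshev's inequality completes the proof. □

## References

Bansil, M. and Kachkovskiy, I. (2026). On almost commuting matrices with respect to the normalized Hilbert-Schmidt norm. arXiv:2608.31000.

Bluestein, L. (1970). A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18.

Butucea, C., Meister, A. and Rohde, A. (2024). Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751.

Choudhuri, N., Ghosal, S. and Roy, A. (2004). Contiguity of the Whittle measure for a Gaussian time series. *Biometrika* 91.

Cornish, N. J. (2020). Time-frequency analysis of gravitational wave data. *Phys. Rev. D* 102.

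Crochiere, R. (1980). A weighted overlap-add method of short-time Fourier analysis/synthesis. *IEEE Trans. Acoust. Speech Signal Process.* 28.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* 25.

Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. *Ann. Statist.* 28.

Daubechies, I., Jaffard, S. and Journé, J.-L. (1991). A simple Wilson orthonormal basis with exponential decay. *SIAM J. Math. Anal.* 22.

Farrell, B. and Strohmer, T. (2011). Eigenvalue estimates and mutual information for the linear time-varying channel. *IEEE Trans. Inform. Theory* 57.

Flury, B. (1984). Common principal components in k groups. *J. Amer. Statist. Assoc.* 79.

Gustafsson, O., Villani, M. and Kohn, R. (2024). Spectral domain likelihoods for Bayesian inference in time-varying parameter models. arXiv:2411.14010.

Häfner, F. and Kirch, C. (2017). Moving Fourier analysis for locally stationary processes with the bootstrap in view. *J. Time Series Anal.* 38.

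Johnson, A. D., Chatziioannou, K. and Rosati, R. (2026). The WDM time-frequency transform in gravitational-wave data analysis II: Evolutionary spectrum and noise covariance. arXiv:2610.19002.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2* 17.

Kozek, W., Feichtinger, H. G. and Strohmer, T. (1994). Time-frequency synthesis of statistically matched Weyl-Heisenberg prototype signals. *Proc. IEEE-SP Symp. Time-Frequency and Time-Scale Analysis.*

Le Floch, B., Alard, M. and Berrou, C. (1995). Coded orthogonal frequency division multiplex. *Proc. IEEE* 83.

Mallat, S., Papanicolaou, G. and Zhang, Z. (1998). Adaptive covariance estimation of locally stationary processes. *Ann. Statist.* 26.

Pearson, N., Çalışkan, M., Bini, S. and Cornish, N. J. (2026). A compact time-frequency representation for gravitational-wave data analysis. arXiv:2609.05601.

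Pham, D. T. (2001). Joint approximate diagonalization of positive definite Hermitian matrices. *SIAM J. Matrix Anal. Appl.* 22.

Polterovich, L. (2014). Symplectic geometry of quantum noise. *Comm. Math. Phys.* 327.

Robertson, H. P. (1929). The uncertainty principle. *Phys. Rev.* 34.

Tang, Y., Kirch, C., Lee, J. E. and Meyer, R. (2023). Bayesian nonparametric spectral analysis of locally stationary processes. arXiv:2303.11561.

Vajpeyi, A., Mentasti, G., Burke, O., Meyer, R., Maturana-Russel, P. and Baghi, Q. (2026). Bayesian time-varying spectral estimation for LISA with P-splines. arXiv:2611.19293.

Whittle, P. (1957). Curve and periodogram smoothing. *J. Roy. Statist. Soc. B* 19.
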